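# Competitive Closeness Testing of Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

Given copies of two unknown quantum states, we want to decide whether the states are equal. Our benchmark is the best unitarily invariant test tailored to the pair at hand. We construct a single test that, in every dimension, needs $\tilde O(n^{7/6})$ copies whenever the benchmark needs $n$, and we prove that the exponent is optimal. For states of rank at most $r\ge2$, the optimal number of copies is $\tilde\Theta\big(n\sqrt{\min\{r,n^{1/3}\}}\big)$. The same bounds hold for classification.

## 1. Introduction

Most guarantees for closeness testing fix a distance and an alphabet size, and then describe the hardest pair of sources. Acharya, Das, Jafarpour, Orlitsky and Pan [1] asked for more: one test that does nearly as well, on every pair, as the best symmetric test designed for that pair. We pose this question for quantum states and answer it up to logarithmic factors.

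### 1.1. Problem definition

Let $\rho,\sigma$ be density matrices on $\mathbb C^d$. An $n$-copy *closeness test* is an operator $0\preceq T\preceq1$ that outputs `diff` with probability $\operatorname{tr}T(\rho^{\otimes n}\otimes\sigma^{\otimes n})$, and `same` otherwise.

Relabeling the alphabet now means changing the basis, so we call $T$ *symmetric* if it commutes with $U^{\otimes 2n}$ for every unitary $U$. Averaging over $U$ makes any test symmetric without increasing its worst error over the rotations of a pair. The best symmetric test therefore models a tester who knows $(\rho,\sigma)$ up to a common unitary.

Following [1], a pair is $(n,\delta)$-*different* if some symmetric $n$-copy test has error probability below $\delta$ on that pair and on every identical pair. Let $N^*(n,r)$ be the least $N$ such that, in every dimension, one $N$-copy test has error at most $1/3$ on all identical pairs and all $(n,1/3)$-different pairs of states of rank at most $r$. We allow $r=\infty$.

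### 1.2. A closeness test based on the Hilbert–Schmidt distance

Write $\|\cdot\|$ for the Hilbert–Schmidt norm. The test of Bădescu, O'Donnell and Wright [3] uses $O(\|\rho-\sigma\|^{-2})$ copies in any dimension. This can be quadratically more than the benchmark.

**Example 1** Let $\rho=\operatorname{diag}(\frac12,\frac12,0)$ and $\sigma=\operatorname{diag}(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon)$. The bound above is of order $\epsilon^{-2}$. Now measure the Young diagram of $C/\epsilon$ copies of each state. The diagram of $\rho$ never has a third row, while that of $\sigma$ usually does. Output `diff` when only the second diagram has one. On identical states this happens with probability at most $1/4$, so the pair is $(C/\epsilon,1/3)$-different. □

The argument of [1] does not transfer either. It takes a union bound over $\exp(O(n^{2/3}))$ joint profiles. For quantum states, functions of the joint profile are replaced by the elements of $\mathbb C[S_{2n}]$ that commute with $S_n\times S_n$. This algebra has dimension at least $\binom{2n}{n}$.

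### 1.3. Related work on testing distributions and states

For distributions, Acharya et al. [2] improved the bound of [1] to $\tilde O(n^{3/2})$ and proved a lower bound of $\tilde\Omega(n^{7/6})$. Our hard pairs adapt theirs, which use paired perturbations as in [15]. Classical bounds do not carry over directly, because the states need not commute and the symmetry group is different.

Quantum closeness testing at trace distance $\epsilon$ takes $\Theta(d/\epsilon^2)$ copies in the worst case [3, 14]. O'Donnell and Wadhwa [13] obtained nearly instance-optimal bounds when one state is known, using blockwise Haar rotations and a quantum Ingster–Suslina method. Their bounds remain worst case over the other state. Here both states are unknown, and the benchmark depends on both.

Moment matching, developed for distributions by Valiant [17] among others, has recently given quantum lower bounds for spectrum estimation [9, 18]. The estimators in [4, 16] use unbiased polynomial statistics, and [4] bounds their variance through derivatives. Our Lemma 1 plays that role and is a form of Bargmann's isometry [6]. We also need an indistinguishability theorem for arbitrary noncommuting pairs, and we know of no earlier result of that kind.

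### 1.4. A closeness test based on spectral windows

Put $\tau=(\rho+\sigma)/2$ and $\Delta=(\rho-\sigma)/2$. Throughout, $n$ is large and $c,C$ are absolute constants. The symbol $\Lambda$ denotes a factor of at most $\log^Cn$, and $X\lesssim Y$ means $X\le\Lambda Y$. Let $\xi=\log^{c_0}n$, where the absolute constant $c_0$ is chosen last and no exponent in a $\Lambda$ depends on it. Set
$$\nu=2n,\qquad m=\xi\nu,\qquad L=\xi+\min\{r,m^{1/3}\},\qquad R=\xi\sqrt L,\qquad N=Rm .$$

**Poisson samples.** For $X_1,X_2\succeq0$, a *sample of intensity* $N$ is the state
$$\bigoplus_{k,l\ge0}e^{-N\operatorname{tr}(X_1+X_2)}\frac{N^{k+l}}{k!\,l!}X_1^{\otimes k}\otimes X_2^{\otimes l}.$$
An observable is a family $T=(T_{kl})$ that commutes with permutations within each source. Its *symbol* $F(X_1,X_2)$ is its expectation, extended to complex matrices by the same power series. Every entire function that is real on Hermitian pairs is the symbol of a Hermitian observable, read off from the Taylor series of $e^{N\operatorname{tr}(X_1+X_2)}F$. Measuring that observable estimates $F$ without bias.

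**Windows.** A dyadic interval $I=(p_I-s_I,p_I]\subseteq(0,1]$ is *admissible* if $ms_I^2\ge p_I/16$. Then $s_I\ge1/(16m)$, so there are $O(\log n)$ admissible lengths. We drop the subscript when it is clear, and write $kI$ for the concentric $k$-fold dilation. With $\zeta_I=(p/s^2)\log^4n$, define the entire functions
$$\chi_I(x)=\Pr\big(\mathrm{Poi}(\zeta_Ix)/\zeta_I\in4I\big),\qquad \bar\chi_I(x)=\Pr\big(\mathrm{Poi}(\zeta_Ix)/\zeta_I\in6I\big).$$
Call a quantity *negligible* if it is $O(e^{-c\log^4n})$. For $x\ge0$, up to negligible errors, $\chi_I$ is $1$ on $3I$ and $0$ outside $5I$. The same holds for $\bar\chi_I$ with $5I$ and $7I$.

**Stage 1.** Let $M_I=\operatorname{tr}\tau\chi_I(\tau)$. The observables with these symbols are functions of the Young diagram of the pooled copies, so they commute. Measure them for all admissible $I$ on $C\log n$ samples of intensity $N$, and let $\hat M_I$ be the medians. Starting from $(0,1]$, treat each examined interval by the first rule that applies.

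1. If $\hat M_I\ge ms^2$, make $I$ a *heavy leaf*.
2. If $ms^2\ge p/4$, examine both halves of $I$.
3. If $p=s$, make $I$ a leaf.
4. Otherwise discard $I$.

The tree $\mathcal T$ consists of the leaves and their ancestors. It is *valid* if $|\hat M_I-M_I|\le ms_I^2/2$ for every examined $I$.

A leaf is *low* if $p<6s$. The $O(\log n)$ low leaves form one *block*, labeled $0$, with center $z_0=0$ and with $s_0$ their largest length. Every other leaf is a block $B$ by itself, with center $z_B=p_B$. Put $y_B(x)=(x-z_B)/(20s_B)$.

Order the leaves by decreasing length, and write $J\sim J'$ if $5J$ meets $5J'$. Let $K=C\log n$ bound the number of sets $5J$ that contain any one point. Define
$$\psi_J=\chi_J\prod_{J'\sim J,\ J'\text{ earlier}}(1-\chi_{J'}),\qquad \phi_J=\frac{\chi_J}K+\psi_J-\frac1K\sum_{J'\sim J}\psi_J\chi_{J'}.$$
The list $\mathcal H$ contains the functions $\chi_Jy_B^j$, $\psi_Jy_B^j$ and $\psi_J\chi_{J'}y_B^j$, for all leaves $J\in B$, all $J'\sim J$ and all $0\le j\le\log^2n$. Attach the first two kinds to $J$, and the third to the shorter of $J$ and $J'$. Let $s_h$ be the length of the leaf to which $h$ is attached. At most $\Lambda$ functions are attached to each leaf.

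**Stage 2.** For $I,J\in\mathcal T$ let
$$\theta_{IJ}=s_Is_J+\frac{p_I+p_J}{m\sqrt L},\qquad b_{IJ}=\frac{\operatorname{tr}\Delta\bar\chi_I(\tau)\Delta\bar\chi_J(\tau)}{\theta_{IJ}}\ge0,$$
and define
$$S_1=\sum_{h\in\mathcal H}\Big(\frac{\operatorname{tr}\Delta h(\tau)}{s_h}\Big)^2,\quad S_2=\sum_{I,J}b_{IJ}^2,\quad S_3=\frac1{\sqrt L}\sum_{I,J}b_{IJ},\quad S_4=\sum_Ib_{II}.$$
Estimate $S_3$ and $S_4$ by their observables. Each of $S_1,S_2$ is a sum of squares of symbols of observables $T_a$. Estimate it by measuring $\sum_aT_a\otimes T_a$ on two independent samples.

Randomly exchanging copies between the sources replaces $\Delta$ by $t\Delta$, for any chosen $t\in[0,1]$. For each $t=2^{-j}$ with $0\le j\le C\log n$, estimate each statistic by the median of $C\log n$ fresh trials of intensity $N$. The test $T^{\rm win}$ outputs `diff` if some estimate exceeds $1/2$.

**Results.** Let $S=\max_iS_i$. Theorem 5 shows that $T^{\rm win}$ detects $S>1$. Theorem 9 shows that if $S\le1$, no symmetric $n$-copy test can tell $(\rho,\sigma)$ from $(\tau,\tau)$. With a matching lower bound, they give our main result, Theorem 11:
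$$N^*(n,r)=\tilde\Theta\Big(n\sqrt{\min\{r,n^{1/3}\}}\Big).$$

The exponent has a simple explanation. The leaves are the finest spectral intervals that $m$ copies resolve, and there are at most about $L$ of them. Not knowing which linear statistic carries the signal costs a factor $\sqrt L$. Noncommutativity adds $L^2$ statistics $b_{IJ}$. Their noise falls like $1/N$ instead of $1/\sqrt N$, so they also cost only $\sqrt L$.

## 2. Error analysis of the test $T^{\rm win}$

Gaussian matrices are complex and circular unless stated otherwise. For entire $F$ and centered Gaussian $G$, the moment $\mathbb E|F(X+G)|^2$ increases with the covariance of $G$, by subharmonicity. When it is finite, $\mathbb EF(X+G)=F(X)$.

**Lemma 1** *Let $T$ have entire symbol $F$, and let $Z_1,Z_2$ have independent standard Gaussian entries. On a sample of intensity $N$,*
$$\langle TT^\dagger\rangle=\mathbb E\big|F\big(X_1+Z_1X_1^{1/2}/\sqrt N,\ X_2+Z_2X_2^{1/2}/\sqrt N\big)\big|^2 .$$

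**Proof** We display one source, since two are handled identically. Put
$$\Phi(Z)=e^{-N\operatorname{tr}X/2}\sum_k\frac{N^{k/2}}{k!}\operatorname{tr}T_k(ZX^{1/2})^{\otimes k}.$$
The terms are orthogonal, and the $k$th trace has second moment $k!\operatorname{tr}T_kT_k^\dagger X^{\otimes k}$. Hence $\mathbb E|\Phi|^2=\langle TT^\dagger\rangle$. For $A=\sqrt NX^{1/2}$, a change of variables shows that $\Phi(Z+A)e^{-\operatorname{tr}AZ-\|A\|^2/2}$ has the same second moment. This function equals $F(X+ZX^{1/2}/\sqrt N)$. □

An *$I$-bump* is a product of the following factors:

- one of $\chi_I,\bar\chi_I$;
- $O(\log n)$ factors $\chi_J$ or $1-\chi_J$, with $s_J\ge s_I$ and $|p_J-p_I|\le20s_J$;
- a power $y^j$, where $j\le\log^2n$, $y$ is real affine, and $|y|\le1$ on $7I$.

Each $h\in\mathcal H$ is a bump for the leaf to which it is attached. Define
$$\kappa_I(x)=\frac{s}{s+|x-p|},\qquad \tilde\kappa_I(x)=\kappa_I(x)^2\Big(1+\frac xp\Big),\qquad v_{I,k}(x)=\sqrt k\,s+\frac{ks^2}p+|x-p| .$$
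Square brackets denote divided differences.

**Lemma 2** *Let $h$ range over bumps for admissible intervals $I(h)$, with at most $\Lambda$ bumps per interval. For $k\ge1$, $0\le q\le k$, points $x_j\in[0,1]$ and complex $u_h$,*
$$\Big|\sum_hu_h\,h[x_0,\dots,x_q]\Big|^2\le\Lambda^k\sum_h|u_h|^2s_h^2\prod_{j=0}^qv_{I(h),k}(x_j)^{-2}.$$

**Proof** See Appendix A. □

Call an admissible $I$ *light* if $\operatorname{tr}\tau\kappa_I(\tau)^2\le ms^2\log^2n$. Put $e_{IJ}=\operatorname{tr}\big(\Delta\tilde\kappa_I(\tau)\Delta\tilde\kappa_J(\tau)\big)/\theta_{IJ}$. For the symbol $F$ of $T$, write $\operatorname{Var}F=\langle TT^\dagger\rangle-|\langle T\rangle|^2$.

**Lemma 3** *Take bumps as in Lemma 2, and suppose that all intervals in the sums below are light. For any $m\le n^2$ and $R=N/m\ge\sqrt\xi$,*

(i) $\operatorname{Var}\sum u_h\operatorname{tr}h(\tau)\lesssim R^{-1}\sum|u_h|^2$,

(ii) $\operatorname{Var}\sum u_h\operatorname{tr}\Delta h(\tau)/s_h\lesssim R^{-1}\sum|u_h|^2(1+e_{I(h)I(h)})$,

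(iii) $\operatorname{Var}\sum u_{IJ}b_{IJ}$ *is at most $\Lambda$ times*
$$\sum_{I,J}|u_{IJ}|^2\Big(\frac1{R^2}+\frac{(p_I+p_J)e_{IJ}}{N\theta_{IJ}}\Big)+\frac1R\sum_I\Big(\sum_J|u_{IJ}|e_{IJ}\Big)^2+\frac1R\sum_J\Big(\sum_I|u_{IJ}|e_{IJ}\Big)^2 .$$

**Proof** Diagonalize $\tau$ and regard each symbol as a function of $(\tau,\Delta)$. Since $\rho,\sigma\preceq2\tau$, Lemma 1 bounds its variance by
$$\mathbb E|F(\tau+G,\Delta+G')-F(\tau,\Delta)|^2,$$
where $G,G'$ have independent entries of variance $\tau_j/N$ in position $(i,j)$. The order-$q$ term of $h(\tau+G)_{i_0i_q}$ is
$$\sum_{i_1,\dots,i_{q-1}}h[\tau_{i_0},\dots,\tau_{i_q}]\,G_{i_0i_1}\cdots G_{i_{q-1}i_q}.$$
Every random term in the expansion of $F$ thus has the form $W=\sum_{\mathbf i}c(\mathbf i)\prod_{(a,b)}G^{(a,b)}_{i_ai_b}$. Here each $G^{(a,b)}$ is $G$ or $G'$, and the $k\ge1$ edges $(a,b)$ form a directed cycle, a path, or two disjoint paths.

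Let $n_j(\mathbf i)$ count the edges whose head has label $j$. Wick's formula and $2|cc'|\le|c|^2+|c'|^2$ give
$$\mathbb E|W|^2\le k^2\sum_{\mathbf i}|c(\mathbf i)|^2\prod_jn_j(\mathbf i)!\prod_{\text{heads }b}\frac{\tau_{i_b}}N .$$
Indeed, a Wick pairing rearranges the labeled edges into the same shape. It is determined by the last edge of each component and an ordering of the incoming edges at each label.

Bound $|c(\mathbf i)|^2$ by Lemma 2, applied twice in (iii). Call a vertex *free* if it is not an endpoint of a path, and insert the free vertices one at a time. With $v=v_{I,k}$, summing over the label of one of them costs at most
$$\frac1N\Big(\sum_j\frac{\tau_j}{v(\tau_j)^2}+k\max_j\frac{\tau_j}{v(\tau_j)^2}\Big)\le\frac1N\Big(m\log^2n+\frac{2p}{s^2}\Big)\lesssim\frac1R,$$
including the growth of the factorials. An endpoint with label $j$ contributes at most $\kappa_I(\tau_j)^2/s^2$, times $\tau_j/N$ if it is a head. In the latter case this is at most $16\tilde\kappa_I(\tau_j)/R$. There are $O(k)$ shapes with $k$ edges, so the sums over $k$ converge geometrically.

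In (i) all terms are cycles, which proves the bound. In (ii) the terms containing $G'$ are cycles and contribute $\Lambda s^2/R$ before normalization. The terms containing $\Delta$ are paths and contribute $\Lambda\theta_{II}e_{II}/R$, where $\theta_{II}\le Cs^2$.

In (iii) there are four cases. In the first three, we give the coefficient of $\Lambda|u_{IJ}|^2/\theta_{IJ}^2$.

- Two factors $G'$ give a cycle with at least two vertices, and the coefficient $s_I^2s_J^2/R^2$.
- One $G'$ and one $\Delta$ give a path with an endpoint in each window, and the coefficient $(p_I+p_J)\theta_{IJ}e_{IJ}/N$.
- Two factors $\Delta$, with both windows perturbed, give two paths and the coefficient $\theta_{IJ}^2e_{IJ}^2/R^2$.
- Two factors $\Delta$, with only $\bar\chi_I$ perturbed, give one path. Put $g_I=\sum_Ju_{IJ}\bar\chi_J(\tau)/\theta_{IJ}$ and apply Lemma 2 to the sum over $I$ alone. Since $\bar\chi_J\lesssim\tilde\kappa_J$, the contribution is at most
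$$\frac\Lambda R\sum_I\big\|\tilde\kappa_I(\tau)^{1/2}\Delta g_I\Delta\,\tilde\kappa_I(\tau)^{1/2}\big\|^2\lesssim\frac1R\sum_I\Big(\sum_J|u_{IJ}|e_{IJ}\Big)^2 .$$
The case where only $\bar\chi_J$ is perturbed is symmetric.

The bound for the fourth case absorbs the third. □

**Lemma 4** *With probability $1-o(1)$ the tree is valid. In a valid tree, all nodes are light, the leaves cover the nonzero eigenvalues of $\tau$, and $|\mathcal T|\lesssim L$.*

**Proof** Rule 2 keeps all examined intervals admissible. Suppose that the estimates at the proper ancestors $I'$ of $I$ are accurate. Then the eigenvalues in $3I'$ sum to at most $2ms_{I'}^2$. Considering the smallest such $I'$ with $x\in3I'$ gives
$$\kappa_I(x)^2\le C\sum_{I'\supsetneq I}(s_I/s_{I'})^2\,\mathbf 1_{3I'}(x),$$
so $I$ is light. The root is light trivially.

For light $I$, apply Lemma 3(i) to the bump $\chi_I(x)x/(4p)$. It gives $\operatorname{Var}M_I\lesssim p^2/R$, which is $o((ms^2)^2)$. The medians are therefore accurate for all of the $O(m)$ light intervals at once, and validity follows by induction.

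A discarded interval has $M_I<3p/8$. An eigenvalue in it would exceed $p/2$, so it contains none.

Finally, fix a length $s$. Each heavy leaf has $M_I\ge ms^2/2$, so there are $O(1/(ms^2))$ of them. Admissibility allows at most $16ms$, and the rank allows $O(r)$. The smallest of these bounds is $O(L)$. □

**Theorem 5** *Given a valid tree, with probability $1-o(1)$ the test $T^{\rm win}$ outputs `same` if $\rho=\sigma$, and `diff` if $S>1$.*

**Proof** If $\rho=\sigma$, all four statistics vanish. Each statistic is at most $n^C$ and is homogeneous in $\Delta$ of degree two or four. So if $S>1$, one of the tested values of $t$ makes $1<S\le16$. It suffices to show that all four estimators have variance $o(1)$ whenever $S\le16$.

For $I\subseteq I'$ put $\omega_{II'}=s_Ip_{I'}/(s_{I'}p_I)\le1$, and put $\omega_{II'}=0$ otherwise. The row sums of $\omega$ are $O(\log n)$. In a column, each length contributes at most $2$, or a harmonic sum if $I'$ starts at zero. Thus $\|\omega\|_{\rm op}\lesssim1$. As in Lemma 4,
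$$\tilde\kappa_I\le C\sum_{I'\supseteq I}\frac{s_I}{s_{I'}}\,\omega_{II'}\bar\chi_{I'}\quad\text{on }[0,1].$$
Also $\theta_{I'J'}\le\theta_{IJ}\,s_{I'}s_{J'}/(s_Is_J)$. Hence $e\le C\omega b\,\omega^{\mathsf T}$ entrywise, and $\|e\|\lesssim1$. By Cauchy–Schwarz, $\sum e_{IJ}\lesssim L$ and $\sum e_{II}\lesssim\sqrt L$.

The ratio $(p_I+p_J)/(N\theta_{IJ})$ is at most $1/\xi$, and at most $32/R$ when $I=J$. Lemma 3(iii) now gives $\operatorname{Var}S_3\lesssim1/\xi$ and $\operatorname{Var}S_4\lesssim1/\xi$.

For $i=1,2$, let $\Sigma$ be the Hermitian covariance matrix of the $T_a$. The second moment of $\sum T_a\otimes T_a$ is $\sum_{a,a'}\langle T_aT_{a'}\rangle^2$, so its variance is at most $2S_i\|\Sigma\|+\|\Sigma\|^2$. For $S_1$, Lemma 3(ii) gives $\Sigma\preceq\Lambda/R$, so $\|\Sigma\|\lesssim\sqrt L/R=1/\xi$. For $S_2$, Lemma 3(iii) and Cauchy–Schwarz give
$$\Sigma\preceq\Lambda\operatorname{diag}\Big(\frac1{R^2}+\frac{e_{IJ}}\xi+\frac1R\sum_{J'}\big(e_{IJ'}^2+e_{JJ'}^2\big)\Big).$$
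Hence $\|\Sigma\|\lesssim L/R^2+1/\xi+\sqrt L/R\lesssim1/\xi$. □

## 3. Error analysis of arbitrary symmetric tests

Lemma 1 also limits what a test can do. A bounded observable has a square-integrable symbol, so it cannot separate two points that are indistinguishable in a classical Gaussian matrix model. We need three ingredients.

**Observation 6** *The samples of intensity $\nu$ from $(Y_1Y_1^\dagger,Y_2Y_2^\dagger)$ and from $(Y_1'Y_1'^\dagger,Y_2'Y_2'^\dagger)$ have trace distance at most $(\nu\sum_j\|Y_j-Y_j'\|^2)^{1/2}$.*

**Proof** They are the images, under one channel, of coherent states with amplitudes $\sqrt\nu\,Y$ and $\sqrt\nu\,Y'$. The squared overlap of those states is $\exp(-\nu\sum_j\|Y_j-Y_j'\|^2)$. □

For the next lemma, split the coordinates into $q$ blocks of dimensions $d_B$. Let $\tau$ be real and diagonal, with $|\tau_i-z_B|\le t_B$ on block $B$. Let $G,G_+,G_-$ have independent Gaussian entries, of variance $\sqrt{g_Bg_{B'}}$ on the $(B,B')$ submatrix. Let $U$ be Haar distributed on $\prod_BU(d_B)$.

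**Lemma 7** *Suppose that $t_B^2\le\epsilon d_Bg_B$ for all $B$, where $\epsilon\le c/\log(2q)$. Let each of the Hermitian matrices $D=D_+,D_-$ satisfy*
$$\sum_{B,B'}\frac{\|D_{BB'}\|^4}{t_B^2t_{B'}^2}\le1,\qquad\sum_B\sum_{j\ge0}\frac{4^{-j}}{t_B^2}\Big(\operatorname{tr}D_{BB}\Big(\frac{\tau_{BB}-z_B}{t_B}\Big)^j\Big)^2\le1 .$$
*Then the law of $U(\tau+G,\,D_++G_+,\,D_-+G_-)U^\dagger$ has chi-square divergence at most $C\epsilon$ from the same law with $D_\pm=0$.*

**Proof** See Appendix B. □

Lemma 7 requires uniform noise on each block. Lemma 1 supplies noise proportional to the eigenvalues, and these can have very different sizes in block $0$. The next lemma lets us spread that noise evenly.

Let $\mathsf s_\lambda(\alpha;t)$ be the Schur function whose power sums are $t+\sum\alpha_i$ in degree one and $\sum\alpha_i^k$ in each degree $k\ge2$. Thus $\mathsf s_\lambda(0;t)=t^{|\lambda|}f^\lambda/|\lambda|!$, where $f^\lambda$ counts standard tableaux.

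**Lemma 8** *Let $\alpha_i>0$ sum to $w\ge1/\nu$. Put $\gamma=w/4$ and $\ell=\lceil\sqrt{\nu w}\log n\rceil$. If $\ell\max_i\alpha_i\le cw$, then*
$$\sum_{\lambda\text{ with at most }\ell\text{ rows}}e^{-2\nu(w-\gamma)}\,|\mathsf s_\lambda(\alpha;-\gamma)|\,\mathsf s_\lambda(0;2\nu)\le2 .$$

**Proof** See Appendix C. □

**Theorem 9** *Suppose that $S\le1$ for some valid tree. Then for every symmetric $n$-copy test, the probabilities of `diff` on $(\rho,\sigma)$ and on $(\tau,\tau)$ differ by $o(1)$, uniformly in the dimension, the states and the test.*

**Proof** By Schur–Weyl duality, the test is the image of a group algebra element that lies between $0$ and $1$ in every representation. It therefore defines a test in every dimension. Restrict to the support of $\tau$ and diagonalize $\tau$.

On a sample of intensity $\nu$, apply the test to $n$ random copies from each source if both counts lie in $[n,4n]$. Otherwise output `same`. Call this observable $T$. Its probabilities differ from the original ones by $o(1)$.

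*Step 1: assigning coordinates to blocks.* Round each $\chi_J$ to $1$ on $3J$ and to $0$ outside $5J$. On $[0,1]$ this changes each $\phi_Jy_B^j$ with $j\le\log^2n$ negligibly. The rounded $\phi_J$ is supported on $5J$ and is at least the rounded $\chi_J/K$. These functions sum to one on the spectrum.

Assign each coordinate $i$, independently, to leaf $J$ with probability $\phi_J(\tau_i)$. Let $P_J$ and $P_B$ be the resulting projections for leaves and blocks, and let $d_B$ be the rank of $P_B$.

For $j\le\log^2n$, the mean of $\operatorname{tr}\Delta P_By_B(\tau)^j$ is, up to a negligible error, a combination of the corresponding $\operatorname{tr}\Delta h(\tau)$ with coefficients in $[-1,1]$. The leaves are disjoint, so these $h$ satisfy $\sum s_h^2\lesssim s_B^2$. The variance is at most
$$\sum_{J\in B}\ \sum_{\tau_i\in5J}\Delta_{ii}^2\le Cs_B^2\sum_{J\in B}b_{JJ}.$$
For larger $j$, use $\|\Delta\|_1\le1$ and $|y_B|\le1$ on the block. Since $S_1,S_4\le1$, Cauchy–Schwarz and Markov's inequality show that, with probability at least $1/2$,
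$$\sum_B\sum_{j\ge0}4^{-j}s_B^{-2}\big(\operatorname{tr}\Delta P_By_B(\tau)^j\big)^2\lesssim1.\tag{1}$$

For a heavy leaf, $\operatorname{tr}\tau P_J$ has mean at least $ms_J^2/(3K)$ and summands at most $3p_J$. By Chernoff's bound, with probability $1-o(1)$ it is at least half its mean for all heavy leaves with $ms_J^2\ge p_J\log^3n$.

Fix an assignment with both properties, drop the empty blocks, and put $w=\operatorname{tr}\tau P_0$. Then
$$d_Bp_B\gtrsim ms_B^2\quad(B\ne0),\qquad\max\{w,1/\nu\}\gtrsim ms_0^2.\tag{2}$$
For leaves not covered by the Chernoff bound, (2) follows from $d_B\ge1$ or from $s_0\lesssim1/m$, respectively. If block $0$ is absent, ignore it below.

*Step 2: truncating the test.* If $\nu w<1$, put $\gamma=1/\nu$ and leave $T$ unchanged. Otherwise take $\gamma$ and $\ell$ from Lemma 8, with $\alpha$ the eigenvalues in block $0$. These are at most $8s_0$, so (2) gives $\ell\max\alpha_i/w\lesssim\xi^{-1/2}$, and the lemma applies.

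Let $\Pi$ project onto the event that the copies lying in the range of $P_0$ have a Young diagram with at most $\ell$ rows. It commutes with all permutations, and hence with $T$. Its expectation depends only on $\rho+\sigma$, which is a Poisson form of the pooling argument in [1, Lemma 10].

The number of rows is distributed as the length of the longest strictly decreasing subsequence of an i.i.d. word [14]. The word has length $\mathrm{Poi}(2\nu w)$, so
$$\langle1-\Pi\rangle\le(2\nu w)^\ell/\ell!^2=o(1).\tag{3}$$
Replace $T$ by $T\Pi$.

Let $F$ be the symbol of $T$. It is $e^{-\nu\operatorname{tr}(X_1+X_2)}$ times a polynomial in traces of words in $X_1,X_2,P_0$. The coefficients do not depend on the dimension.

*Step 3: making the noise uniform.* Add $d'$ coordinates to block $0$, on which both states vanish. Let $\Theta$ equal $p_B/2$ on each block $B\ne0$ and $\gamma/d'$ on block $0$. We claim that for large $d'$,
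$$\mathbb E\big|F\big(\tau+Z_1\Theta^{1/2}/\sqrt\nu,\ \tau+Z_2\Theta^{1/2}/\sqrt\nu\big)\big|^2\le C.\tag{4}$$

By Wick's formula, the left side is a fixed continuous function of finitely many traces $\operatorname{tr}Q\tau^a\Theta^b$, where $Q\in\{P_0,1-P_0\}$ and $a+b\ge1$. No bare dimension appears, because row and column contractions alternate along each index loop, and every column contraction carries a $\Theta$.

The limit as $d'\to\infty$ is therefore unchanged if, on block $0$, we use instead the mean and noise weights
$$W\oplus\frac\gamma{d'}1_{d'}\quad\text{and}\quad0\oplus\frac\gamma{d'}1_{d'},\qquad\text{where }W=\operatorname{diag}(\alpha)\oplus\Big(-\frac\gamma{d'}1_{d'}\Big).$$
Now the mean minus the noise weights equals $W$ plus a positive matrix on the other blocks. The noise has no columns on the space of $W$, so its rows there do not affect any trace.

Form an observable on the orthogonal complement of that space by tracing $T$ against a sample from the positive matrix and a formal, signed sample from $W$. By Lemma 1, the second moment is at most the squared operator norm of this observable. The positive sample does not increase the norm.

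If $\nu w<1$, the signed sample has trace norm $e^{4\nu\gamma}=e^4$. Otherwise, invariance lets us average $W^{\otimes j}$ over the unitaries of its own space. Its component with diagram $\lambda$ then has trace norm $f^\lambda|\mathsf s_\lambda(W)|$, and $\Pi$ annihilates the components with more than $\ell$ rows. Only finitely many $\lambda$ occur, and $\mathsf s_\lambda(W)\to\mathsf s_\lambda(\alpha;-\gamma)$. Lemma 8 bounds the limiting norm by $2$. This proves (4).

Conjugation by $\Theta^{1/4}$ fixes $F$ and $\tau$, and turns $Z\Theta^{1/2}$ into $\Theta^{1/4}Z\Theta^{1/4}$. Take $G,G_\pm$ as in Lemma 7, with $g_B=\Theta_B/(3\nu)$. Monotonicity in the covariance and (2) give
$$\mathbb E|F(\tau+G+G_+,\tau+G+G_-)|^2\le C,\qquad d_Bg_B\gtrsim\xi s_B^2.\tag{5}$$

*Step 4: removing entries between very different eigenvalues.* Call a pair of leaves *skew* if $s_Is_J<(p_I+p_J)/(m\sqrt L)$. Admissibility forces $I\ne J$. Call a leaf *narrow* if $\sqrt L\,s\le32p$. In a skew pair, the leaf with the larger $p$ is narrow. A narrow leaf is not low, and it satisfies $mp\ge cL$. Put
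$$P=\sum_{J\text{ narrow}}P_J,\qquad\Gamma=\sum_{\text{skew},\ p_I<p_J}P_I\Delta P_J,\qquad\Omega=\sum_Js_JP_J .$$
Since $S_3\le1$, the weights $\pi_{IJ}=b_{IJ}/\sqrt L$ sum to at most one, and
$$\|P_I\Delta P_J\|^2\le2\pi_{IJ}\Big(\sqrt L\,s_Is_J+\frac{p_I+p_J}m\Big).$$
Summing this bound over the relevant pairs gives
$$\|\Gamma\tau^{-1/2}\|^2\le\frac Cm,\qquad\|P\tau^{-1/2}\Delta\tau^{-1/2}P\|^2\le\frac C{\sqrt L},\qquad\|P\tau^{-1/2}\Delta(1-P)\Omega^{-1/2}\|^2\le C,$$
with inverses taken on the support of $\tau$. The last bound uses $p_I/s_I\le\sqrt L$ for leaves that are not narrow.

The middle bound implies $P\rho P\succeq P\tau/2$. Let $E=\Gamma(P\rho P)^{-1}$. Then $E\rho=\Gamma+E\Delta(1-P)$, and both $\|E\rho^{1/2}\|^2$ and $\|E\tau^{1/2}\|^2$ are at most $C/m$. With $\Delta'=\Delta-\Gamma-\Gamma^\dagger$,
$$\tilde\rho:=(1-E)\rho(1-E)^\dagger=\tau+\Delta'+\Xi_+,\qquad\Xi_+=E\rho E^\dagger-E\Delta(1-P)-(1-P)\Delta E^\dagger .$$
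Since $\|\Omega^{-1}\|_{\rm op}\le16m$, we have $\|\Omega^{-1/2}\Xi_+\Omega^{-1/2}\|_1\le C$.

The same construction with $\sigma$ and $-\Gamma$ gives $\tilde\sigma=\tau-\Delta'+\Xi_-$. By Observation 6,
$$|F(\tilde\rho,\tilde\sigma)-F(\rho,\sigma)|\le C\sqrt{\nu/m}=o(1).$$

*Step 5: applying Lemma 7.* Put $D_\pm=\pm\Delta'+\Xi_\pm$. The matrix $\Delta'$ has the same diagonal as $\Delta$, and $\|P_I\Delta'P_J\|^2\le4s_Is_Jb_{IJ}$. Each block has $O(\log n)$ leaves. Hence $S_2\le1$, (1) and the trace-norm bounds on $\Xi_\pm$ give both hypotheses of Lemma 7 with $t_B=\Lambda s_B$. By (5), we may take $\epsilon=\Lambda/\xi$.

The function $F(A+X_+,A+X_-)$ is entire and invariant under block unitaries. Its expectations under the two laws of Lemma 7 are $F(\tilde\rho,\tilde\sigma)$ and $F(\tau,\tau)$. By Cauchy–Schwarz and (5), they differ by at most $C\sqrt\epsilon=o(1)$. □

## 4. Sample complexity of quantum closeness testing

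**Lemma 10** *For $r\ge2$, $N^*(n,r)\ge n\sqrt{\min\{r,n^{1/3}\}}/\log^{O(1)}n$.*

**Proof** Put $n'=n/\xi$, and let $k$ be the largest even integer at most $\min\{r,n'^{1/3}\}$. Let $\sigma$ be the diagonal state with $\sigma_i\propto k+i$ for $1\le i\le k$. Its eigenvalues lie in $[\frac1{2k},\frac4{3k}]$ and are at least $\frac1{2k^2}$ apart. For signs $a_i$ with $a_{2j}=-a_{2j-1}$, put
$$\rho_a=\sigma+\epsilon\operatorname{diag}(a),\qquad\epsilon=\frac1{100k\sqrt{n'}} .$$

Choose dyadic intervals $I_i\ni\sigma_i$ of a common length $s\in(\frac1{40k^2},\frac1{20k^2}]$. For both states, $3I_i$ contains the $i$th eigenvalue and $5I_i$ contains no other. With $m=Ck^3$, these intervals are admissible and light.

Let $f(x)=\sum_ia_i(x-\sigma_i)\chi_{I_i}(x)$. Up to negligible errors, $\operatorname{tr}f(\sigma)=0$ and $\operatorname{tr}f(\rho_a)=k\epsilon$. Apply Lemma 3(i) with both sources equal to one state and with intensity $n/4$. The variance of $\operatorname{tr}f$ is at most $\Lambda ks^2m/n\lesssim1/n$, which is $o(k^2\epsilon^2)$.

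A symmetric measurement on $n$ copies thus tells $\rho_a$ from $\sigma$ with error $o(1)$. Apply it to each source, and output `diff` only if the answers are $\rho_a$ and $\sigma$, in that order. As in Example 1, every pair $(\rho_a,\sigma)$ is $(n,1/3)$-different.

A test that works for all these pairs must distinguish $\mathbb E_a\rho_a^{\otimes N}$ from $\sigma^{\otimes N}$. Both are diagonal. One plus their chi-square divergence equals
$$\mathbb E_{a,a'}\Big(1+\epsilon^2\sum_i\frac{a_ia_i'}{\sigma_i}\Big)^N\le\cosh(4Nk\epsilon^2)^{k/2}\le\exp(4N^2k^3\epsilon^4).$$
Error at most $1/3$ therefore requires $N\ge cn'\sqrt k$. □

**Theorem 11** *For all $2\le r\le\infty$,*
$$N^*(n,r)=\tilde\Theta\Big(n\sqrt{\min\{r,n^{1/3}\}}\Big),$$
*where the hidden factors are powers of $\log n$ alone. In particular, $N^*(n,\infty)=\tilde\Theta(n^{7/6})$.*

**Proof** By Theorem 9, an $(n,1/3)$-different pair has $S>1$ for every valid tree. By Lemma 4 and Theorem 5, $T^{\rm win}$ has error $o(1)$ on such pairs and on identical pairs. It uses $O(\log^2n)$ samples of intensity $N=2\xi^2n\sqrt L$. Capping each Poisson count at $2N$ adds $o(1)$ to the error. Lemma 10 gives the lower bound. □

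A majority vote reduces the error to any $\delta$, at the cost of a factor $O(\log\frac1\delta)$.

## 5. Related and open problems

In classification, we receive copies of $\rho$, of $\sigma$, and of a third state equal to one of them, and must say which one. Call a pair *$n$-classifiable* if a symmetric classifier with $n$ copies of each has error below $1/3$ in both cases.

**Corollary 12** *Classifying all $n$-classifiable pairs of rank at most $r\ge2$ with one classifier takes $\tilde\Theta\big(n\sqrt{\min\{r,n^{1/3}\}}\big)$ copies.*

**Proof** Give the tailored classifier a third sample drawn from a randomly chosen source. It names that source with probability above $2/3$ on $(\rho,\sigma)$, and exactly $1/2$ on an identical pair. By repetition, the pair is $(O(n),1/3)$-different. Running $T^{\rm win}$ on the first and third states therefore classifies it.

Conversely, the pairs of Lemma 10 are $n$-classifiable. With $cn'\sqrt k$ copies, the divergence bound there shows that both hypotheses, averaged over $a$, are close to the case where all three states equal $\sigma$. □

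Our results concern the number of copies. We have not shown that $T^{\rm win}$ has an efficient circuit, and we have not optimized the logarithmic factors. It also remains to find the best error exponent of a universal test when the benchmark's error is exponentially small, which is the regime of the main theorems in [1].

## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan. Competitive closeness testing. In *COLT*, pages 47–68, 2011.

[2] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, and A. Suresh. Competitive classification and closeness testing. In *COLT*, pages 22.1–22.18, 2012.

[3] C. Bădescu, R. O'Donnell, and J. Wright. Quantum state certification. In *STOC*, 2019.

[4] A. Bakshi, A. V. Singh, and X. Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.

[5] D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, 1985.

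[6] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics*, 14, 1961.

[7] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163, 1999.

[8] A. B. Dieker and J. Warren. On the largest-eigenvalue process for generalized Wishart random matrices. *ALEA*, 6, 2009.

[9] M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680, 2026.

[10] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 10, 1980.

[11] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*. Oxford University Press, 2nd edition, 1995.

[12] E. Meckes and M. Meckes. Spectral measures of powers of random matrices. *Electronic Communications in Probability*, 18, 2013.

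[13] R. O'Donnell and C. Wadhwa. Instance-optimal quantum state certification with entangled measurements. arXiv:2507.06010, 2025.

[14] R. O'Donnell and J. Wright. Quantum spectrum testing. In *STOC*, 2015.

[15] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

[16] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117, 2026.

[17] P. Valiant. Testing symmetric properties of distributions. In *STOC*, 2008.

[18] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.

## Appendix A. Divided differences of bumps

**Proof of Lemma 2** Let $h$ be an $I$-bump and put $\eta=\log^{-7}n$. We first show that
$$|h(z)|\le C^k\kappa_I(x)^2\quad\text{whenever }x\ge0\text{ and }|z-x|\le\eta\,v_{I,k}(x).\tag{6}$$

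Measure lengths in units of $s^2/p$, so that $p=s^2\ge1$. Put $u(x)=|\sqrt x-\sqrt p|$. Then $\kappa_I^{-1}\le(1+u)^2$. A Poisson variable of mean $a$ lies beyond $a'$ with probability at most $e^{-(\sqrt a-\sqrt{a'})^2}$. Outside $7I$ we have $u\ge c$, and this bound shows that both windows are at most $e^{-cu^2\log^4n}$. Also $|y|\le(1+u)^2$. Hence, on $[0,\infty)$, either window times $\max\{1,|y|\}^j$ is at most $Ce^{-u^2}$.

Let $\varrho=\sqrt k+u(x)$. Then $v_{I,k}(x)\le2\varrho(\varrho+\sqrt x)$. Treating $\sqrt x\le\varrho$ and $\sqrt x>\varrho$ separately gives
$$|z|-\operatorname{Re}z\le C\eta\varrho^2,\qquad\big|\sqrt{|z|}-\sqrt x\big|\le C\sqrt\eta\,\varrho,\qquad\big|z-|z|\big|\le C\eta\varrho^2s .$$

Each window, and each complement of a window, is a sum of Poisson weights. Its modulus at $z$ is therefore at most $e^{\zeta_J(|z|-\operatorname{Re}z)}$ times its value at $|z|$. All the rates in $h$ are $O(\log^4n)$ in these units, and $y$ has slope at most $1/s$. Multiplying the factors gives
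$$|h(z)|\le C\exp\big(C\eta\varrho^2\log^5n-u(|z|)^2\big)\le C^ke^{-u(x)^2/2},$$
which implies (6).

Now use $h[x_0,\dots,x_q]=\frac1{2\pi i}\oint h(z)\prod_j(z-x_j)^{-1}dz$, integrating around the union of the discs of radii $\eta v_{I,k}(x_j)$ about the $x_j$. Since $v_{I,k}\le2ks/\kappa_I$,
$$|h[x_0,\dots,x_q]|\le\Lambda^ks\max_j\kappa_I(x_j)\prod_jv_{I,k}(x_j)^{-1}.$$
The sum of $\kappa_I(x)^2$ over all admissible $I$ is $O(\log n)$. Cauchy–Schwarz completes the proof. □

## Appendix B. The Gaussian matrix model

We use an inequality of Bobkov and Götze [7]. If a probability measure satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le2A\,\mathbb E|\nabla f|^2$, then
$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{A|\nabla f|^2}.\tag{7}$$

**Proof of Lemma 7** The noise is invariant under block unitaries. Let $Y=U(\tau+G)U^\dagger$, and let $U,U'$ be independent draws from the posterior given $Y$. By the Gaussian second moment formula, one plus the divergence equals
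$$\mathbb E\exp\Big(2\sum_\pm\operatorname{tr}\tilde D_\pm V\tilde D_\pm V^\dagger\Big),\qquad\tilde D_{BB'}=\frac{D_{BB'}}{(d_Bg_Bd_{B'}g_{B'})^{1/4}},\quad V=\bigoplus_B\sqrt{d_B}\,U_B^\dagger U_B' .$$
By Cauchy–Schwarz it suffices to prove $\mathbb Ee^f\le e^{C\epsilon}$ for $f=4\operatorname{tr}\tilde DV\tilde DV^\dagger$ and a single $D$. The numbers $\beta_{BB'}=\|\tilde D_{BB'}\|^2$ satisfy $\|\beta\|\le\epsilon$.

*The posterior.* It is a product over blocks. Fix one block, drop its subscript, and translate so that $z_B=0$. The density is proportional to $\exp(2\operatorname{Re}\operatorname{tr}Y^\dagger U\tau U^\dagger/g)$.

Call the block *good* if $\|Y\|_{\rm op}\le dg/(32t)$. A bad block has $\|G\|_{\rm op}\ge\sqrt{dg/\epsilon}/64$. This has probability at most $e^{-cd/\epsilon}$, independently across blocks.

On a good block, the Hessian of the log density has norm at most $8t\|Y\|_{\rm op}/g\le d/4$. The Ricci curvature of $SU(d)$ is $d/2$, so the Bakry–Émery criterion [5] gives log-Sobolev constant $C/d$. The density is invariant under scalar phases. Multiplying by a uniform phase in $[0,2\pi/d]$, as in [12], extends the inequality to $U(d)$.

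*Reduction to posterior means.* Condition on $Y$ and on $U_B,U_B'$ for the bad blocks. Let $d_{\rm bad}$ be their total dimension. The remaining variables $\sqrt{d_B}\,U_B$ and $\sqrt{d_B}\,U_B'$ jointly have an absolute log-Sobolev constant. In these variables,
$$|\nabla f|^2\le C\|\mathcal MV\|^2,\qquad(\mathcal MV)_B=\sum_{B'}\tilde D_{BB'}V_{B'}\tilde D_{B'B}.$$
The linear map $\mathcal M$ has Hilbert–Schmidt norm $\|\beta\|$, and $\|\mathcal MV_{\rm bad}\|^2\le\|\beta\|^2d_{\rm bad}$.

The vector $V_{\rm good}$ is centered by phase invariance, and it is sub-Gaussian by (7). Linearizing the square with an auxiliary Gaussian gives $\mathbb E\exp(C\|\mathcal MV_{\rm good}\|^2)\le\exp(C'\|\beta\|^2)$.

In the conditional mean of $f$, every off-diagonal term that involves a good block vanishes. The terms with two bad blocks total at most $4\|\beta\|d_{\rm bad}$. With $H_B=\mathbb E[U_BD_{BB}U_B^\dagger\mid Y]$, inequality (7) therefore gives
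$$\mathbb E[e^f\mid Y]\le\exp\Big(C\epsilon(1+d_{\rm bad})+4\sum_{B\text{ good}}\frac{\|H_B\|^2}{g_B}\Big).\tag{8}$$
The assumption $\epsilon\le c/\log(2q)$ gives $\mathbb Ee^{2C\epsilon d_{\rm bad}}\le e^{C'\epsilon}$.

Return to one block. The derivative of $H$ in $Y$ is a posterior covariance between $UDU^\dagger$ and $2U\tau U^\dagger/g$. By the Poincaré inequality and $\|D\|\le t$, the map $H$ is $C\epsilon$-Lipschitz on the convex good set.

Let $\tilde H$ be $H$ composed with the projection onto that set. Its norm is invariant under conjugation, so we may take $Y=\tau+G$. As a function of $G/\sqrt g$, the bounded function $\varphi=8\|\tilde H\|^2/g$ satisfies $|\nabla\varphi|^2\le C\epsilon^2\varphi$. Then (7) gives $\mathbb Ee^\varphi\le e^{\mathbb E\varphi}(\mathbb Ee^\varphi)^{1/2}$, so $\mathbb Ee^\varphi\le e^{2\mathbb E\varphi}$. Moreover,
$$\mathbb E\|\tilde H\|^2/g\le\mathbb E\|H\|^2/g+\epsilon d\,e^{-cd/\epsilon}.$$
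By (8), Cauchy–Schwarz and independence of the blocks, it remains to show that $\sum_B\mathbb E\|H_B\|^2/g_B\le C\epsilon$.

*Bounding the posterior mean.* Put $A=\mathbb E\|H\|^2$. By continuity, assume that the $\tau_i$ are distinct. The bounded function $H$ depends only on the Hermitian part of $Y$. The Hermitian part $G^\circ$ of the noise has density proportional to $\exp(-\operatorname{tr}(G^\circ)^2/g)$.

The function $\hat H(X)=\mathbb EH(X+G^\circ)$ extends to an entire function of $X$. It is equivariant under unitary conjugation, and hence under all similarities. In particular, $\hat H(\tau)=h(\tau)$ for a polynomial $h$ of degree below $d$, and
$$A=\mathbb E\operatorname{tr}H(Y)UDU^\dagger=\operatorname{tr}Dh(\tau).$$

Take distinct $i_0,\dots,i_j$, and let $X$ have entries $x_l$ in positions $(i_{l-1},i_l)$ and zeros elsewhere. Then $\tau+X$ is similar to $\tau$ and $\operatorname{tr}X^2=0$. Therefore
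$$h(\tau+X)=\mathbb E\big[H(\tau+G^\circ)\,e^{2\operatorname{tr}G^\circ X/g}\big].$$
Comparing the coefficients of $x_1\cdots x_j$ in entry $(i_0,i_j)$ gives
$$h[\tau_{i_0},\dots,\tau_{i_j}]=\mathbb E\Big[H_{i_0i_j}\prod_{l=1}^j\frac{2G^\circ_{i_li_{l-1}}}g\Big].$$
For fixed endpoints these products are orthogonal, with squared norm $(2/g)^j$. By Bessel's inequality, the squared divided differences over all tuples of distinct indices sum to at most $(2/g)^jA$. There are at least $(d/e)^{j+1}$ such tuples.

Average Newton's interpolation formula over all orderings of the nodes. For complex $|x|\le4t$,
$$|h(x)|\le\sqrt A\sum_j(2/g)^{j/2}(e/d)^{(j+1)/2}(5t)^j\le C\sqrt{A/d}.$$
By Cauchy's estimate, the coefficient of $(x/t)^j$ in $h$ is at most $C4^{-j}\sqrt{A/d}$. Substituting into $A=\operatorname{tr}Dh(\tau)$ gives
$$\frac Ag\le\frac{C\epsilon}{t^2}\sum_j4^{-j}\big(\operatorname{tr}D(\tau/t)^j\big)^2 .$$
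Summing over blocks completes the proof. □

## Appendix C. A positivity property of Schur functions

The identities for Schur functions used here are standard [11].

**Proof of Lemma 8** Put $k=2\ell$. We first show that $\mathsf s_\lambda(\alpha;-\gamma)\ge0$ whenever $\lambda$ has at most $k$ rows.

Let $W=\sum_i\alpha_ig_ig_i^\dagger$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb C^k$. By Wick's formula, $\mathbb E(W-\gamma)^{\otimes j}$ is the sum of all permutations, each weighted by the product over its cycles of the power sums of $(\alpha;-\gamma)$. Taking the trace on the $\lambda$-isotypic component shows that $\mathbb E\,\mathsf s_\lambda(W-\gamma)$ is a positive multiple of $\mathsf s_\lambda(\alpha;-\gamma)$.

The ordered eigenvalues $y$ of $W$ are associated, meaning that increasing functions of them are nonnegatively correlated. To see this, start from a fixed matrix with distinct eigenvalues and add the terms of $W$ one at a time. Adding $\alpha gg^\dagger$ moves the eigenvalues with transition density
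$$\alpha^{-k}\prod_{a<b}\frac{y_a'-y_b'}{y_a-y_b}\ e^{-\sum_a(y_a'-y_a)/\alpha}$$
on the set where $y'$ interlaces $y$ [8]. The Vandermonde factors telescope. The joint density of all steps is then one Vandermonde factor, times the exponential of a linear function, restricted to a sublattice. It is log-supermodular, which implies association [10]. Now let the starting matrix tend to zero.

Let $\mathcal A$ be the increasing event $\min_ay_a\ge2\gamma=w/2$. Since $k\max\alpha_i\le2cw$, Bernstein's inequality on a net of the unit sphere gives $\Pr(\mathcal A)\ge1/2$. The function $\varphi(y)=\mathsf s_\lambda(\max\{y,2\gamma\}-\gamma)$, with the maximum taken coordinatewise, is increasing. It dominates $|\mathsf s_\lambda(y-\gamma)|$, and it equals $\mathsf s_\lambda(y-\gamma)$ on $\mathcal A$. Hence
$$\mathbb E\,\mathsf s_\lambda(W-\gamma)\ge\mathbb E\big[\varphi\,(2\cdot\mathbf 1_{\mathcal A}-1)\big]\ge(2\Pr(\mathcal A)-1)\,\mathbb E\varphi\ge0 .$$

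For the sum, start from Cauchy's identity $\sum_\mu\mathsf s_\mu(\alpha;0)\,\mathsf s_\mu(0;2\nu)=e^{2\nu w}$, and keep only the $\mu$ with at most $2\ell$ rows. Expand
$$\mathsf s_\mu(\alpha;0)=\sum_{\lambda,\lambda'}c^\mu_{\lambda\lambda'}\,\mathsf s_\lambda(\alpha;-\gamma)\,\mathsf s_{\lambda'}(0;\gamma)$$
with Littlewood–Richardson coefficients. All terms are nonnegative by the first part. Keep those in which $\lambda$ and $\lambda'$ each have at most $\ell$ rows. For these the restriction on $\mu$ is automatic, so
$$1\ge\Big(\sum_\lambda e^{-2\nu(w-\gamma)}\mathsf s_\lambda(\alpha;-\gamma)\,\mathsf s_\lambda(0;2\nu)\Big)\Big(\sum_{\lambda'}e^{-2\nu\gamma}\mathsf s_{\lambda'}(0;\gamma)\,\mathsf s_{\lambda'}(0;2\nu)\Big).$$
The second factor is the probability that a uniformly random permutation of length $\mathrm{Poi}(2\nu\gamma)$ has no decreasing subsequence longer than $\ell$. By the count in (3), it is at least $1/2$. □
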